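# When Is Uniform Actuation Unpredictability the Worst Case? A Two-Bit Theorem in the Plane and Counterexamples in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a single-input linear system whose actuation direction is drawn i.i.d. from a known law and revealed just before the controller acts. Earlier work takes this law to be uniform. We ask whether the uniform law is the hardest one for almost sure stabilization.

In the plane, we compute the optimal growth exponent for every invertible gain matrix $A$ and every law not concentrated on one line. Under the uniform law, stabilization is possible exactly when the singular values of $A$ satisfy $\sigma_1^{-1}+\sigma_2^{-1}>1$. Under every law not concentrated on one line, it is possible whenever $|\det A|<4$, that is, whenever area grows by less than two bits per step. The constant is sharp, and we identify all extremal systems. In particular, for $A=\lambda I$ the uniform law is least favorable in the plane. We prove that this fails in every dimension $d\ge3$.

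## I. Introduction

A controller that learns its actuation direction only at the last moment has to prepare for directions it has not yet seen. Arya, Chiu and Ranade [1] studied this difficulty through the system

$$
\mathcal S:\qquad \mathbf X[n+1]=A\mathbf X[n]+\mathbf B[n]u[n]. \tag{1}
$$

The state $\mathbf X[n]\in\mathbb R^d$ is fully observed, the unit vectors $\mathbf B[n]$ are i.i.d., and the scalar $u[n]$ is chosen after $\mathbf B[n]$ is revealed. They found the second-moment stabilizability threshold when $A$ is symmetric and $\mathbf B[n]$ is uniform. For $d=2$, their condition on the eigenvalues is $\lambda_1^{-2}+\lambda_2^{-2}\ge1$.

Is the uniform law the worst case? It is the least predictable law, but it also offers every direction equally often. A concentrated law is easier to anticipate, yet some directions are then rarely available.

For $A=\lambda I$, the second moment does not distinguish laws that have a density. Every such law admits coordinates in which the normalized actuation vector satisfies $\mathbb E[\mathbf B\mathbf B^T]=I/d$ [2]. In those coordinates the greedy step multiplies the second moment by exactly $\lambda^2(1-1/d)$, and no step does better.

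We therefore study almost sure stabilization. Here the law does matter, and the answer depends on the dimension.

### A. Related work

Ranade and Sahai [3] introduced control capacity, including a logarithmic version that governs typical trajectories, mainly for scalar systems. Hariyoshi et al. [4] treated vector systems with uniform actuation in which a random rotation is applied at every step. The closest work is [1], which removes that rotation and controls greedily in a weighted quadratic norm. Our planar strategy is also greedy, with the logarithmic potential of the actuation law in place of the norm. Measuring instability by $\log_2|\det A|$, for fully unstable $A$, is familiar from data-rate theorems [5].

For $A=I$, the Euclidean greedy strategy is the randomized Kaczmarz method. Chen and Powell [6], [7] bounded its almost sure rate and showed that the uniform law minimizes their bound. Their step rule is fixed. Once the rule is optimized for the law, the uniform law becomes the slowest in the plane.

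Our central estimate compares a transport cost with two logarithmic energies. It resembles the Blaschke–Santaló-type transport inequalities of Fathi [8] for the Gaussian law and of Diez [9] for the semicircle law, neither of which we use. Appendix C uses convexity in a quantile function, an idea that goes back to McCann [10].

### B. Main contributions

We give an exact formula for the optimal almost sure growth exponent in the plane. We deduce that any law not concentrated on one line can offset any area growth below two bits per step. Up to a change of coordinates, the uniform law is the only extremal law. The proof shows that any two smooth laws of directions can be traced by curves that are Hilbert transforms of each other.

For diagonal $A$, we also show that the uniform law is least favorable among planar laws that are symmetric about the axes. Finally, for $A=\lambda I$ and every $d\ge3$, we construct smooth laws that are strictly harder than the uniform law.

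Sections II and III give the setup and results. Section IV solves the planar control problem, Section V proves the two-bit theorem, and Section VI treats higher dimensions.

## II. Problem Setup

Throughout, $d\ge2$ and $A$ is real and invertible. The vectors $\mathbf B[n]$ have law $\mu$, and the controller knows $A$ and $\mu$. Since $b$ and $-b$ offer the same actions, we regard $\mu$ as a law on lines through the origin. We write $\mu_0$ for the uniform law. A strategy chooses $u[n]$ as a measurable function of the initial state and $\mathbf B[0],\dots,\mathbf B[n]$.

**Definition II.1.** The system is *almost surely stabilizable* if some strategy gives $\mathbf X[n]\to0$ almost surely from every initial state. Its *optimal exponent* $\Gamma(A,\mu)$ is the infimum of the numbers $g$ for which some strategy gives

$$
\limsup_{n\to\infty}\frac1n\log\|\mathbf X[n]\|\le g
$$

almost surely from every initial state.

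Thus $\Gamma<0$ implies stabilizability, and $\Gamma>0$ rules it out. Rescaling the state gives $\Gamma(\lambda A,\mu)=\log|\lambda|+\Gamma(A,\mu)$. A change of coordinates replaces $A$ by $MAM^{-1}$ and $\mathbf B$ by $M\mathbf B/\|M\mathbf B\|$, and leaves $\Gamma$ unchanged.

All of our converses use the following fact, proved in Appendix A.

**Proposition II.2.** *Let $V$ be upper semicontinuous, with $V(0)=-\infty$ and $V(x)-\log\|x\|$ bounded for $x\neq0$. Suppose that*

$$
\mathbb E\Big[\inf_{u\in\mathbb R}V(Ax+\mathbf Bu)\Big]\ge V(x)+g\qquad\text{for all }x\ne0.
$$

*Then, for every strategy and nonzero initial state, almost surely*

$$
\limsup_{n\to\infty}\big(\log\|\mathbf X[n]\|-ng\big)>-\infty.
$$

*Notation:* Logarithms are natural, and $\mathbf B,\mathbf B'$ are independent with law $\mu$. In the plane, $x\wedge y=x_1y_2-x_2y_1$ and $e(s)=(\cos s,\sin s)$. Angle brackets denote averages over $[0,\pi]$, and double brackets denote averages over $[0,\pi]^2$.

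## III. Main Results

Call a planar law *nondegenerate* if it is not concentrated on one line. For such a law define

$$
U(y)=\mathbb E\log|y\wedge\mathbf B|,\qquad
N(z)=\sup_{\|y\|=1}|y\wedge z|\,e^{-U(y)}. \tag{2}
$$

We have $U\le0$ on the unit circle. If $U$ is also bounded below there, then $N$ is a norm, and we set

$$
J(A,\mu)=\mathbb E\log N(A\mathbf B).
$$

**Theorem III.1.** *Let $d=2$ and let $\mu$ be nondegenerate. If $U$ is bounded below on the unit circle, then*

$$
\Gamma(A,\mu)=\log|\det A|-J(A,\mu).
$$

*Otherwise $\Gamma(A,\mu)=-\infty$. In both cases the system is almost surely stabilizable if and only if $\Gamma(A,\mu)<0$.*

**Corollary III.2.** *Let $d=2$ and let $\sigma_1,\sigma_2$ be the singular values of $A$. Then*

$$
\Gamma(A,\mu_0)=-\log(\sigma_1^{-1}+\sigma_2^{-1}).
$$

The next theorem is the main result.

**Theorem III.3.** *Let $d=2$ and let $\mu$ be nondegenerate. Then*

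$$
\Gamma(A,\mu)\le\frac12\log\frac{|\det A|}{4}. \tag{3}
$$

*Equality holds if and only if, in some linear coordinates, $\mu$ is uniform and $A$ is a scalar multiple of an orthogonal matrix.*

Hence every nondegenerate planar system with $|\det A|<4$ is almost surely stabilizable. At $|\det A|=4$, the only exceptions, up to coordinates, have uniform actuation and $A$ equal to twice an orthogonal matrix.

Under a symmetry assumption, the uniform law remains the worst when the eigenvalues have different magnitudes.

**Theorem III.4.** *Let $A=\operatorname{diag}(\lambda_1,\lambda_2)$, and let $\mu$ be nondegenerate and invariant under $(b_1,b_2)\mapsto(b_1,-b_2)$. Then*

$$
\Gamma(A,\mu)\le\Gamma(A,\mu_0)=-\log(|\lambda_1|^{-1}+|\lambda_2|^{-1}).
$$

The proof is in Appendix C. In higher dimensions the uniform law is not even a local maximizer of the exponent.

**Theorem III.5.** *Let $d\ge3$, let $Y$ be a nonzero real spherical harmonic of degree six, and put $\mu_\varepsilon=(1+\varepsilon Y)\mu_0$. For all sufficiently small $\varepsilon>0$,*

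$$
\Gamma(I,\mu_\varepsilon)>\Gamma(I,\mu_0).
$$

*Consequently, for an interval of values of $\lambda$, the system with $A=\lambda I$ is almost surely stabilizable under $\mu_0$ but not under $\mu_\varepsilon$.*

## IV. The 2D Exponent and the Uniform Example

In the plane the control cannot change $\mathbf X[n+1]\wedge\mathbf B[n]$. It can, however, place the state on any line through the origin other than that of $\mathbf B[n]$. This makes the problem exactly solvable.

*Proof of Theorem III.1.* Let $y(b)$ be a measurable unit-vector function with $\inf_b|y(b)\wedge Ab|>0$. Choose $u[n]$ so that $y(\mathbf B[n])\wedge A\mathbf X[n+1]=0$. The dynamics give

$$
A\mathbf X[n+1]\wedge A\mathbf B[n]=\det A\,\big(A\mathbf X[n]\wedge\mathbf B[n]\big).
$$

Therefore, for $n\ge1$,

$$
\|A\mathbf X[n+1]\|=\|A\mathbf X[n]\|\,|\det A|\,
\frac{|y(\mathbf B[n-1])\wedge\mathbf B[n]|}{|y(\mathbf B[n])\wedge A\mathbf B[n]|}.
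$$

The logarithms of these factors are bounded above, and they are i.i.d. along even times and along odd times. The strong law of large numbers yields

$$
\Gamma(A,\mu)\le\log|\det A|-\mathbb E\big[\log|y(\mathbf B)\wedge A\mathbf B|-U(y(\mathbf B))\big]. \tag{4}
$$

Suppose first that $U$ is not bounded below on the circle. By nondegeneracy and compactness, $\inf_{\|y\|=1}\mathbb E|y\wedge A\mathbf B|>0$. So there is $\delta>0$ with $\mathbb P(|y\wedge A\mathbf B|\ge\delta)\ge\delta$ for every unit $y$. Decrease $\delta$ so that, for every $b$, some coordinate vector $y$ satisfies $|y\wedge Ab|\ge\delta$.

Fix a unit vector $y_0$. Take $y(b)=y_0$ when $|y_0\wedge Ab|\ge\delta$, and take such a coordinate vector otherwise. Then (4) is at most $\log|\det A|-\log\delta+\delta U(y_0)$. Varying $y_0$ gives $\Gamma=-\infty$.

Now suppose that $U$ is bounded on the circle, and fix $\eta>0$. By compactness and continuity of $N$, we can choose $y(\cdot)$ with finitely many values so that

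$$
|y(b)\wedge Ab|\,e^{-U(y(b))}\ge e^{-\eta}N(Ab)\qquad\text{for all }b.
$$

Letting $\eta\to0$ in (4) gives $\Gamma\le g:=\log|\det A|-J(A,\mu)$.

For the converse take $V(x)=U(Ax)$, which is upper semicontinuous by Fatou's lemma. If $Ax\wedge b\ne0$, the points $A(Ax+bu)$ fill the affine line

$$
\{y:\ y\wedge Ab=\det A\,(Ax\wedge b)\}.
$$

This line meets every line through the origin except that of $Ab$. Since $U(ty)=\log|t|+U(y)$,

$$
\inf_uV(Ax+bu)=\log|\det A|+\log|Ax\wedge b|-\log N(Ab).
$$

Both sides are $-\infty$ when $Ax\wedge b=0$. The expectation over $b$ is $V(x)+g$. Proposition II.2 now gives $\Gamma\ge g$, and it excludes convergence to zero when $g\ge0$. ∎

*Proof of Corollary III.2.* Since $\langle\log|\sin s|\rangle=-\log2$, the uniform law has $N(z)=2\|z\|$. By Jensen's formula,

$$
J(A,\mu_0)=\big\langle\log|(\sigma_1+\sigma_2)+(\sigma_1-\sigma_2)e^{-2is}|\big\rangle=\log(\sigma_1+\sigma_2).
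$$

Subtract this from $\log|\det A|=\log(\sigma_1\sigma_2)$. ∎

For example, under uniform actuation $A=\lambda I$ can be stabilized almost surely exactly when $|\lambda|<2$. The second-moment limit in [1] is $\sqrt2$.

## V. Proof of Thm. III.3

By Theorem III.1, we may assume that $U$ is bounded on the circle. We must prove

$$
J(A,\mu)\ge\log2+\tfrac12\log|\det A|. \tag{5}
$$

We first treat laws with a smooth, strictly positive density, which we call *smooth*. We then pass to general laws and determine the equality cases.

### A. Conjugate curves

An *angle function* is a smooth map $\alpha:\mathbb R\to\mathbb R$ with $\alpha'>0$ and $\alpha(s+\pi)=\alpha(s)+\pi$. Every smooth law is the law of the line spanned by $e(\alpha(s))$, where $s$ is uniform on $[0,\pi)$ and $\alpha$ is an angle function. Indeed, $\alpha$ can be taken to be the rescaled quantile function. Any translate $\alpha(\cdot+\tau)$ represents the same law.

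For smooth $f$ with $f(s+\pi)=-f(s)$, define the Hilbert transform

$$
Hf(s)=\frac1\pi\,\mathrm{p.v.}\!\int_{s-\pi/2}^{s+\pi/2}\frac{f(t)}{\sin(t-s)}\,dt. \tag{6}
$$

The Dirichlet kernel integral gives $He^{iks}=i\operatorname{sgn}(k)e^{iks}$ for odd $k$. Thus $H$ preserves smoothness, $H^2=-I$, and $\langle f\cdot Hf\rangle=0$ for real $f$. We apply $H$ to plane curves coordinatewise.

**Lemma V.1.** *For any angle functions $\alpha$ and $\beta$, there are $\tau\in\mathbb R$ and smooth positive $\pi$-periodic functions $r,\tilde r$ such that the curves*

$$
p(s)=r(s)e(\alpha(s)),\qquad \tilde p(s)=\tilde r(s)e(\beta(s+\tau))
$$

*satisfy $Hp=\tilde p$ and $p\wedge\tilde p>0$.*

The proof, in Appendix B, obtains $r$ as the leading eigenfunction of a positive integral operator.

### B. Case 1: smooth laws

Let $\alpha$ represent $\mu$, and let $\beta$ represent the law of the direction of $A\mathbf B$. Apply Lemma V.1 and absorb $\tau$ into $\beta$. Put

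$$
\vartheta=\beta-\alpha,\qquad w=p\wedge\tilde p=r\tilde r\sin\vartheta.
$$

Since $H\tilde p=-p$, we have $p\wedge Hp=\tilde p\wedge H\tilde p=w$. Consider the kernels

$$
k(s,t)=\frac{p(s)\wedge p(t)}{w(s)\sin(t-s)},\qquad
\tilde k(s,t)=\frac{\tilde p(s)\wedge\tilde p(t)}{w(s)\sin(t-s)}.
$$

They extend to smooth positive functions, $\pi$-periodic in each variable, because $\alpha$ and $\beta$ are angle functions. By (6), each has average one in $t$. Hence

$$
D:=-\langle\!\langle\log k\rangle\!\rangle=\langle\!\langle k-1-\log k\rangle\!\rangle\ge0, \tag{7}
$$

and likewise $\tilde D:=-\langle\!\langle\log\tilde k\rangle\!\rangle\ge0$.

Set $E_0=\mathbb E\log|\mathbf B\wedge\mathbf B'|$ and $L=\mathbb E\log\|A\mathbf B\|$. Expand the logarithms, using $A\mathbf B\wedge A\mathbf B'=\det A\,(\mathbf B\wedge\mathbf B')$:

$$
\begin{aligned}
-D&=E_0+2\langle\log r\rangle-\langle\log w\rangle+\log2,\\
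-\tilde D&=E_0+\log|\det A|-2L+2\langle\log\tilde r\rangle-\langle\log w\rangle+\log2.
\end{aligned}
$$

When these are added, the radial factors cancel:

$$
L+\langle\log\sin\vartheta\rangle-E_0=\log2+\tfrac12\log|\det A|+\tfrac12(D+\tilde D).
$$

Now take $y=e(\alpha(s))$ in the supremum that defines $N(e(\beta(s)))$. Since $\langle U(e(\alpha))\rangle=E_0$,

$$
\begin{aligned}
J(A,\mu)&=L+\langle\log N(e(\beta))\rangle\\
&\ge L+\langle\log\sin\vartheta\rangle-E_0\\
&=\log2+\tfrac12\log|\det A|+\tfrac12(D+\tilde D).
\end{aligned} \tag{8}
$$

This proves (5) for smooth laws.

### C. Case 2: general laws

Let $\mathbf R_j$ be a random rotation, independent of $\mathbf B$, whose angle has a smooth, positive, even density concentrating at zero as $j\to\infty$. The law $\mu_j$ of $\mathbf R_j\mathbf B$ is smooth, and its potential is $U_j(y)=\mathbb EU(\mathbf R_j^{-1}y)$. Rotations preserve the wedge product, so

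$$
\log|y\wedge z|-U_j(y)\le\mathbb E\log N(\mathbf R_j^{-1}z).
$$

Take the supremum over $y$ and average over $z=A\mathbf R_j'\mathbf B$, where $\mathbf R_j'$ is an independent copy of $\mathbf R_j$. Because $N$ is a norm, bounded convergence gives

$$
\limsup_jJ(A,\mu_j)\le\lim_j\mathbb E\log N(\mathbf R_j^{-1}A\mathbf R_j'\mathbf B)=J(A,\mu). \tag{9}
$$

Together with Case 1, this proves (5).

### D. Equality

Suppose equality holds in (5). Apply Case 1 to $\mu_j$, normalized by $\alpha_j(0)=0$. By (8) and (9), $D_j\to0$. By (7), we may pass to a subsequence along which $k_j\to1$ almost everywhere.

The law $\mu$ has no atoms, since $U$ is bounded on the circle. Its quantile function $\alpha:(0,\pi)\to(0,\pi)$ is therefore strictly increasing, and $\alpha_j\to\alpha$ almost everywhere. By Fubini's theorem, we can choose distinct $s_1,s_2\in(0,\pi)$ such that $\alpha_j(s_i)\to\alpha(s_i)$ and $k_j(s_i,t)\to1$ for almost every $t$.

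There are constants $c_j>0$, independent of $t$, with

$$
\frac{k_j(s_1,t)}{k_j(s_2,t)}
=c_j\,\frac{\sin(\alpha_j(t)-\alpha_j(s_1))}{\sin(\alpha_j(t)-\alpha_j(s_2))}\,
\frac{\sin(t-s_2)}{\sin(t-s_1)}.
$$

It follows that $c_j\to c\in(0,\infty)$. Write $a(t)=e(\alpha(t))$. For almost every $t$, the vectors

$$
\big(c\,a(s_1)\wedge a(t),\ a(s_2)\wedge a(t)\big)
\quad\text{and}\quad
\big(e(s_1)\wedge e(t),\ e(s_2)\wedge e(t)\big)
$$

are parallel. They are images of $a(t)$ and $e(t)$ under fixed invertible linear maps. Hence there is an invertible $M$ such that $Ma(t)$ is parallel to $e(t)$ almost everywhere, so $M\mathbf B$ has uniform direction.

In these coordinates, Corollary III.2 shows that equality in (3) is equivalent to $\sigma_1+\sigma_2=2\sqrt{\sigma_1\sigma_2}$, that is, to $\sigma_1=\sigma_2$. This proves both directions of the equality statement. ∎

## VI. Proof of Thm. III.5

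In this section, expectations without a subscript use uniform $\mathbf B$, and we normalize $\mathbb EY(\mathbf B)^2=1$. Fix a unit vector $x$. Let $\theta$ be its angle with $\mathbf B$, and write its component orthogonal to $\mathbf B$ as $(\sin\theta)\mathbf Z$, with $\|\mathbf Z\|=1$. Then $x\cdot\mathbf Z=\sin\theta$.

Under $\mu_0$, orthogonal projection multiplies the norm by i.i.d. copies of $\sin\theta$. Together with Proposition II.2 for $V=\log\|\cdot\|$, this gives

$$
\Gamma(I,\mu_0)=\Gamma_0:=\mathbb E\log\sin\theta.
$$

We now build a function that certifies a larger exponent under $\mu_\varepsilon$.

### A. Second-order expansion

For smooth functions $v_1,v_2$ on the sphere, to be chosen independently of $\varepsilon$, put

$$
V(x)=\log\|x\|+v(x/\|x\|),\qquad v=\varepsilon v_1+\varepsilon^2v_2.
$$

The line $x+\mathbb R\mathbf B$ equals $(\sin\theta)(\mathbf Z+\mathbb R\mathbf B)$, so

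$$
\inf_uV(x+\mathbf Bu)=\log\sin\theta+\inf_t\left[\tfrac12\log(1+t^2)+v\!\left(\frac{\mathbf Z+t\mathbf B}{\sqrt{1+t^2}}\right)\right].
$$

The first term in brackets is at least $\frac14\min(t^2,1)$. The second differs from $v(\mathbf Z)$ by $O(\varepsilon\min(|t|,1))$. Thus only $t=O(\varepsilon)$ matters. By Taylor's theorem, the infimum over $t$ equals

$$
\varepsilon v_1(\mathbf Z)+\varepsilon^2v_2(\mathbf Z)-\tfrac12\varepsilon^2\big(\mathbf B\cdot\nabla v_1(\mathbf Z)\big)^2+O(\varepsilon^3),
$$

uniformly in $\mathbf Z$ and $\mathbf B$. Here $\nabla$ is the spherical gradient.

Define $\mathcal Lf(x)=\mathbb E[f(\mathbf B)\log\sin\theta]$ and $\mathcal Kf(x)=\mathbb Ef(\mathbf Z)$. Integrating against $1+\varepsilon Y$ gives, uniformly in unit $x$,

$$
\begin{aligned}
\mathbb E_{\mu_\varepsilon}\inf_uV(x+\mathbf Bu)-V(x)
={}&\Gamma_0+\varepsilon(\mathcal LY+\mathcal Kv_1-v_1)(x)\\
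&+\varepsilon^2(\mathcal Kv_2-v_2+F)(x)+O(\varepsilon^3),
\end{aligned} \tag{10}
$$

where

$$
F(x)=\mathbb E\Big[Y(\mathbf B)v_1(\mathbf Z)-\tfrac12\big(\mathbf B\cdot\nabla v_1(\mathbf Z)\big)^2\Big].
$$

The function $F$ is continuous by dominated convergence.

### B. Choice of $v_1$ and $v_2$

Let $P_k$ be the Gegenbauer polynomial for dimension $d$, normalized by $P_k(1)=1$. We use two standard facts about a spherical harmonic $f$ of degree $k$ [11]:

- Its average over the unit vectors $z$ with $x\cdot z=t$ is $P_k(t)f(x)$.
- It satisfies $\int\|\nabla f\|^2d\mu_0=k(k+d-2)\int f^2d\mu_0$.

By the first fact, $\mathcal L$ and $\mathcal K$ act on degree-$k$ harmonics by the scalars

$$
\ell_k=\mathbb E[P_k(\cos\theta)\log\sin\theta],\qquad \kappa_k=\mathbb EP_k(\sin\theta).
$$

For $k\ge1$ we have $\kappa_k<1$, because $P_k$ is a nonconstant polynomial bounded by one on $[-1,1]$.

Take $v_1=cY$ with $c=\ell_6/(1-\kappa_6)$. This removes the first-order term in (10). Appendix D shows that

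$$
c=-\frac{40}{(d+4)Q_d},\qquad P_6(0)=-\frac{15}{(d-1)(d+1)(d+3)}, \tag{11}
$$

where $Q_d=d^4+7d^3+d^2-42d+48>0$.

If $x$ is also uniform, then $(\mathbf Z,\mathbf B)$ is a uniform orthonormal pair. The mean of $F$ is therefore

$$
\bar F=cP_6(0)-\frac{3(d+4)}{d-1}c^2
=\frac{15|c|}{d-1}\left[\frac1{(d+1)(d+3)}-\frac8{Q_d}\right].
$$

Its sign is that of

$$
Q_d-8(d+1)(d+3)=d^4+7d^3-7d^2-74d+24.
$$

This polynomial equals $9$ at $d=3$ and increases for $d\ge3$. Hence $\bar F>0$. (At $d=2$ it equals $-80$, in agreement with Theorem III.3.)

Approximate $F-\bar F$ uniformly, within $\bar F/2$, by a finite sum $\sum_{k\ge1}f_k$ of spherical harmonics. Set $v_2=\sum_kf_k/(1-\kappa_k)$. Then $\mathcal Kv_2-v_2+F\ge\bar F/2$ everywhere. For small $\varepsilon$, equation (10), homogeneity and Proposition II.2 give

$$
\Gamma(I,\mu_\varepsilon)\ge\Gamma_0+\varepsilon^2\bar F/4.
$$

The last assertion of the theorem holds for every $\lambda$ with $\Gamma_0<-\log|\lambda|<\Gamma(I,\mu_\varepsilon)$. ∎

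## VII. Conclusions and Future Work

For almost sure stabilization with $A=\lambda I$, uniform actuation is the worst nondegenerate case in the plane, and it is not the worst case in any higher dimension. The planar two-bit guarantee holds for every invertible gain matrix.

Two questions remain open. First, we have not removed the symmetry assumption from Theorem III.4. We conjecture that $|\lambda_1|^{-1}+|\lambda_2|^{-1}>1$ suffices for every nondegenerate planar law. Second, Theorem III.5 does not identify the least favorable law when $d\ge3$.

## VIII. Appendices

### A. Proof of Proposition II.2

Let

$$
\Delta_n=\inf_uV(A\mathbf X[n]+\mathbf B[n]u)-V(\mathbf X[n])-g.
$$

The infimum is measurable by upper semicontinuity. Taking $u=0$ shows that $\Delta_n\le C$ for a constant $C>0$. By hypothesis, its conditional mean given $\mathbf B[0],\dots,\mathbf B[n-1]$ is nonnegative. Thus $\Delta_n$ is integrable, and by induction the state is almost surely never zero.

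The sums $S_n=\sum_{j<n}\Delta_j$ form a submartingale. If it is stopped on first exceeding a positive integer $m$, it is bounded above by $m+C$, and so converges to a finite limit. Almost surely, therefore, either $\sup_nS_n=\infty$ or $S_n$ converges to a finite limit. In both cases $\limsup_nS_n>-\infty$. The claim follows from

$$
V(\mathbf X[n])-ng\ge V(\mathbf X[0])+S_n.\qquad∎
$$

### B. Proof of Lemma V.1

*Step 1: admissible shifts.* The function $\phi(s)=\beta^{-1}(\alpha(s))-s$ is $\pi$-periodic. Its oscillation is less than $\pi$, because $\phi(s)-\phi(t)\le t-s$ for $s\le t<s+\pi$. So the interval

$$
(\tau_-,\tau_+)=(\max\phi,\ \min\phi+\pi)
$$

is nonempty. It consists exactly of those $\tau$ for which $\vartheta_\tau(s)=\beta(s+\tau)-\alpha(s)$ lies in $(0,\pi)$ for all $s$.

Fix such a $\tau$. The vectors $a(s)=e(\alpha(s))$ and $b(s)=e(\beta(s+\tau))$ form a basis, with $a\wedge b=\sin\vartheta_\tau>0$.

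*Step 2: a positive operator.* Define linear operators $P,Q,S,T$ on smooth $\pi$-periodic functions by

$$
H(fa)=(Pf)a+(Tf)b,\qquad H(fb)=-(Sf)a+(Qf)b.
$$

Taking wedge products with $a$ and $b$, respectively, gives

$$
Tf(s)=\frac{\langle K_\alpha(s,\cdot)f\rangle}{\sin\vartheta_\tau(s)},\qquad
Sf(s)=\frac{\langle K_\beta(s+\tau,\cdot+\tau)f\rangle}{\sin\vartheta_\tau(s)}, \tag{12}
$$

where

$$
K_\alpha(s,t)=\frac{\sin(\alpha(t)-\alpha(s))}{\sin(t-s)}
$$

and $K_\beta$ is defined in the same way. Both kernels are smooth, periodic and strictly positive. They take values in some interval $[C^{-1},C]$ that does not depend on $\tau$.

The $a$-component of $H^2(fa)=-fa$ reads

$$
ST=I+P^2.
$$

In particular, $P$ commutes with $ST$.

Jentzsch's theorem [12] states that an integral operator with a continuous, strictly positive kernel on a compact interval has a positive spectral radius, which is an algebraically simple eigenvalue with a strictly positive eigenfunction. Let $r$ be this eigenfunction for $ST$, normalized by $\langle r\rangle=1$. It is smooth and periodic because the kernel is.

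By commutation, $Pr$ lies in the same eigenspace. Hence $Pr=\kappa r$ for a real number $\kappa=\kappa(\tau)$. With $\tilde r=Tr>0$, we obtain

$$
H(ra)=\kappa\,ra+\tilde r\,b. \tag{13}
$$

*Step 3: choosing the shift.* It remains to find $\tau$ with $\kappa(\tau)=0$. Pair (13) with $ra$ and use $\langle f\cdot Hf\rangle=0$:

$$
\kappa\langle r^2\rangle=-\langle r\tilde r\cos\vartheta_\tau\rangle. \tag{14}
$$

The compact operator $ST$ depends continuously on $\tau$ in operator norm on the continuous periodic functions. Its leading eigenvalue is simple and isolated. So $r$ and $\tilde r$ depend continuously on $\tau$, and by (14), so does $\kappa$.

We have $\tilde r=Tr$, and $r$ is a positive multiple of $S\tilde r$. By (12), each of $r\sin\vartheta_\tau$ and $\tilde r\sin\vartheta_\tau$ has maximum at most $C^2$ times its minimum. Thus $-\kappa$ has the sign of

$$
\left\langle\omega_\tau\frac{\cos\vartheta_\tau}{\sin^2\vartheta_\tau}\right\rangle \tag{15}
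$$

for some function with $1\le\omega_\tau\le C^4$.

As $\tau\downarrow\tau_-$, the functions $\vartheta_\tau$ decrease and so stay away from $\pi$. The negative part of (15) therefore stays bounded. They are also uniformly Lipschitz, with minima tending to zero, so the positive part tends to infinity. Hence $\kappa<0$ near $\tau_-$. The same argument applied to $\pi-\vartheta_\tau$ gives $\kappa>0$ near $\tau_+$. The intermediate value theorem completes the proof. ∎

### C. Proof of Theorem III.4

We may assume that $U$ is bounded on the circle. The norm $N$ inherits the reflection symmetry, so we may take $\lambda_1,\lambda_2>0$. The claim is then $J(A,\mu)\ge\log(\lambda_1+\lambda_2)$. The smoothing in Section V-C preserves the symmetry, so by (9) it suffices to treat smooth $\mu$.

Choose an odd angle function $\alpha$ for $\mu$. It fixes $0$ and $\pi/2$. If $s$ is uniform on $(0,\pi/2)$, then $a=\log\tan s$ has density $g(a)=1/(\pi\cosh a)$. The line of $\mathbf B$ is spanned by $(1,\pm e^{f(a)})$, with an independent fair sign, where

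$$
f(a)=\log\tan\alpha(s)=a+\delta(a).
$$

The function $f$ is strictly increasing. The function $\delta$ is bounded and Lipschitz, because $\log(\tan\alpha(s)/\tan s)$ is smooth on $[0,\pi/2]$.

By (2), any choice of $y(\cdot)$ for which the expectations are finite satisfies

$$
J(A,\mu)\ge\mathbb E\log|y(\mathbf B)\wedge A\mathbf B|-\mathbb E\log|y(\mathbf B)\wedge\mathbf B'|.
$$

The right side is unchanged if $\mathbf B$ and $\mathbf B'$ are rescaled to have first coordinate one. Put $m=\log(\lambda_1/\lambda_2)$ and take $y=(1,\mp e^{f(m-a)})$. This gives $J(A,\mu)\ge\Phi(f)$, where

$$
\begin{aligned}
\Phi(f)={}&\int\log\big(\lambda_2e^{f(a)}+\lambda_1e^{f(m-a)}\big)g(a)\,da\\
&-\frac12\iint\log\big|e^{2f(t)}-e^{2f(a)}\big|\,g(t-m)g(a)\,dt\,da.
\end{aligned}
$$

For $f=\mathrm{id}$, the law is uniform and $y$ is orthogonal to $A\mathbf B$, which is the optimal choice. Hence $\Phi(\mathrm{id})=\log(\lambda_1+\lambda_2)$.

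The function $\log(\lambda_2e^v+\lambda_1e^{v'})$ is convex, and $\log(e^{2v}-e^{2v'})$ is concave on $v>v'$. Since $f$ preserves order, the tangent-plane inequalities at $\mathrm{id}$ apply. With $\psi(v)=(1+e^{-2v})^{-1}$ and $h(v)=(1-e^{-2v})^{-1}$, they give

$$
\begin{aligned}
\Phi(f)-\Phi(\mathrm{id})\ge{}&\int\psi(a-m)\delta(a)g(a)\,da+\int\psi(t)\delta(t)g(t-m)\,dt\\
&-\iint\big[h(t-a)\delta(t)+h(a-t)\delta(a)\big]g(t-m)g(a)\,dt\,da.
\end{aligned} \tag{16}
$$

The bracket equals $\delta(a)+h(t-a)(\delta(t)-\delta(a))$, so it is bounded. Partial fractions in the variable $e^a$ give

$$
\mathrm{p.v.}\!\int h(t-a)g(a)\,da=\psi(t).
$$

Restrict the double integral in (16) to $|t-a|>\eta$, integrate its two terms separately, and let $\eta\downarrow0$. The truncated inner integrals are uniformly bounded, since $g$ is Lipschitz and integrable. By dominated convergence, the double integral equals the sum of the two single integrals. Thus $\Phi(f)\ge\Phi(\mathrm{id})$. ∎

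### D. The constants in (11)

Write $w=1-t^2$. The normalized Gegenbauer polynomial of degree six is

$$
\begin{aligned}
P_6(t)&={}_2F_1\!\left(-3,\tfrac{d+4}2;\tfrac{d-1}2;w\right)\\
&=1-\frac{3(d+4)}{d-1}w+\frac{3(d+4)(d+6)}{(d-1)(d+1)}w^2-\frac{(d+4)(d+6)(d+8)}{(d-1)(d+1)(d+3)}w^3.
\end{aligned}
$$

Setting $w=1$ gives the value of $P_6(0)$ in (11). Put $\Pi_d=(d-1)d(d+1)(d+2)(d+3)$.

For $\kappa_6$, substitute $w=\cos^2\theta$, whose first three moments are

$$
\frac1d,\qquad\frac3{d(d+2)},\qquad\frac{15}{d(d+2)(d+4)}.
$$

This gives $1-\kappa_6=3Q_d/\Pi_d$.

For $\ell_6$, substitute $w=\sin^2\theta$, which has the $\mathrm{Beta}(\frac{d-1}2,\frac12)$ law. Write $(x)_3=x(x+1)(x+2)$. The Pfaff–Saalschütz identity [13] states that

$$
{}_3F_2(-3,a,b;\,c,\,a+b-c-2;\,1)=\frac{(c-a)_3(c-b)_3}{(c)_3(c-a-b)_3}.
$$

Integrate term by term and apply this identity with parameters $\frac{d+4}2$, $s+\frac{d-1}2$ and $\frac{d-1}2$:

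$$
\mathbb E\big[w^sP_6(\cos\theta)\big]=\mathbb E[w^s]\,
\frac{(-s)_3\,(\frac12)_3}{(\frac{d-1}2)_3\,(s+\frac d2)_3}.
$$

Half the derivative at $s=0$ is

$$
\ell_6=-\frac{120}{(d+4)\Pi_d}.
$$

Dividing by $1-\kappa_6$ gives the first formula in (11). ∎
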